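# Infinite sequences of phase transitions in optimal unsupervised learning

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine how first order transitions can accumulate when one direction is learnt from $P=\alpha N$ points in $N$ dimensions. Suppose that the distribution along this direction has finite variance and finite Fisher information. Then the gaps $\Delta_n$ of any bounded increasing sequence of transitions of the replica symmetric bayesian learning curve satisfy $\sum_n\ln^{-2}(2+1/\Delta_n)<\infty$. This bound is sharp. Every bounded increasing sequence with nonincreasing gaps that satisfies it is, up to a constant factor and from its first term on, the exact list of transitions of a mixture of unit variance gaussians. The proof solves an inverse problem: under a slope condition and a Gevrey smoothness condition, any curve $\alpha(R)$ is realized exactly, up to the unit of $\alpha$, at all overlaps $R$ above a chosen positive value. It also follows that any nonempty compact set of overlaps in $(0,1)$ can coexist at a single transition.

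## I. Introduction

A basic problem of unsupervised learning is to find the only direction along which a high dimensional cloud of points is not a standard gaussian. The performance is measured by the overlap $R$ between this direction and its estimate, as a function of the number $\alpha$ of examples per dimension. Statistical mechanics gives the optimal learning curve in terms of the distribution along the hidden direction [1,2]. These formulas have since been proved for gaussian mixtures [3] and for their supervised counterparts [4].

Buhot and Gordon [5] found that two narrow clusters suffice to make the curve jump, either from zero or between two positive overlaps. They also found an identity, valid for every distribution, between the slope of the curve and the stability of replica symmetry. First order transitions were later found for binary directions [6] and for many clusters [7], and networks with many hidden directions display a staircase of transitions as successive directions are learnt [8]. For one continuous direction, the examples known to us have finitely many transitions.

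The question of what else can happen is related to the regularity of the least mean square error in gaussian noise. This error is smooth at positive signal to noise ratio, and analytic under additional hypotheses [9]. It is analytic there for finite gaussian mixtures [10], which include the scenario of Ref. [5]. Its behaviour at zero signal to noise ratio is studied in Ref. [11]. When it is analytic, transitions cannot accumulate at an overlap strictly between 0 and 1.

In the present paper we show that they do accumulate for other mixtures, and we find the condition that their gaps must satisfy. For instance, among distributions with finite variance and Fisher information, gaps proportional to $\exp(-n^\gamma)$, with $\gamma>0$, occur if and only if $\gamma>1/2$. Approximating a desired curve is of no use here, because an arbitrarily small error can destroy all but finitely many transitions. We therefore construct distributions whose learning curve is *equal* to a prescribed one, away from zero overlap and up to the unit of $\alpha$.

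Two earlier results are similar in spirit. Prescribed sequences of transitions have been constructed for symbolic dynamical systems [12], and sums over gaps characterize the critical values of functions of finite smoothness [13]. Our construction starts from the known fact that a cluster of small weight $\epsilon$ becomes detectable abruptly at distance $\sqrt{2\ln(1/\epsilon)}$; see, e.g., Ref. [14].

Section II contains the definitions and the results. The gap condition is derived in section III. Section IV is devoted to a distribution with three clusters, which is used in section V to build a prescribed learning curve. The sequences of transitions are constructed in section VI.

## II. General framework and results

The examples are standard gaussian in the directions orthogonal to a unit vector $\mathbf B$. Their component $\lambda$ along $\mathbf B$ has a density $P^*$. We call $P^*$ *admissible* if it has finite variance and finite Fisher information. Throughout, $Z$ is an independent standard gaussian, and

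$$q=R^2,\qquad s=\frac q{1-q}.$$

Let $P_q$ be the density of $t=\sqrt q\,\lambda+\sqrt{1-q}\,Z$. The equation of the optimal learning curve, Eq. (17) of Ref. [5], can be written as

$$\alpha(R)=\frac{s}{M(q)},\qquad M(q)=\frac1q\,\mathbb E\Big[\Big(t+\frac{P_q'(t)}{P_q(t)}\Big)^2\Big].\tag{1}$$

Let $\mathrm{mmse}(s)$ be the least mean square error on $\lambda$ given $\sqrt s\,\lambda+Z$. Expanding the square and using $P_q'/P_q=-\mathbb E[Z|t]/\sqrt{1-q}$ gives

$$M(q)=\langle\lambda^2\rangle+s-\frac{\mathrm{mmse}(s)}{(1-q)^2}.\tag{2}$$

For admissible densities $M$ is bounded. Near $q=0$ this follows from (2). Near $q=1$ it holds because the Fisher information of $P_q$ is at most $1/q$ times that of $P^*$.

When (1) has several roots, bayesian learning selects the maximizers of the free entropy

$$\Phi_\alpha(q)=\frac12\int_0^q(\alpha M-s)\,dq',\qquad 0\le q<1.$$

We denote their set by $\mathcal Q(\alpha)$. A *first order transition* is a value of $\alpha$ at which $\mathcal Q(\alpha)$ has more than one element. With

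$$\ell=-q-\ln(1-q),\qquad f=M/s,\qquad \beta=1/\alpha,$$

we have $d\ell=s\,dq$ and

$$2\beta\,\Phi_\alpha=\int_0^\ell(f-\beta)\,d\ell'.\tag{3}$$

Adding the two optimality inequalities shows that, if $\alpha<\alpha'$, no element of $\mathcal Q(\alpha)$ exceeds an element of $\mathcal Q(\alpha')$. Thus the overlap jumps at each transition.

We call $P^*$ a *unit mixture* if $\lambda=X+Z$, where the centre $X$ has finite variance. Such a density is admissible, and

$$M(q)=\mathbb E\big[\,\mathbb E[X\,|\,\sqrt q X+Z]^2\big].\tag{4}$$

For unit mixtures the replica formula is a theorem. Let $X$ be centred and nonconstant, let $\mathbf B$ have independent coordinates of law $\mathcal N(0,1/N)$, and let the examples be $X^\mu\mathbf B$ plus standard noise. Theorem 1 and Proposition 2 of Ref. [3] give the following. The mean log-likelihood ratio against pure noise, divided by $N$, tends to $\max\Phi_\alpha$. If $\mathcal Q(\alpha)=\{q\}$, the least mean square error per example on the vectors $X^\mu\mathbf B$ tends to $\mathbb EX^2-qM(q)$. The transitions constructed below are therefore discontinuities of the true limiting Bayes error.

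**Theorem 1.** *Let $0<\alpha_1<\alpha_2<\cdots$ be a bounded sequence, and put $\Delta_n=\alpha_{n+1}-\alpha_n$.*

*(a) If, for some $A>0$, all the $A\alpha_n$ are first order transitions of an admissible density, then*

$$\sum_n\frac1{\ln^2(2+1/\Delta_n)}<\infty.\tag{5}$$

*(b) If the $\Delta_n$ are nonincreasing and satisfy (5), there are $A>0$ and a symmetric unit mixture, with all moments finite, whose first order transitions in $[A\alpha_1,\infty)$ are exactly the $A\alpha_n$.*

The second result needs a smoothness class. On a compact set we write

$$\|\varphi\|_\varepsilon=\sup_{k\ge0}\frac{\sup|\varphi^{(k)}|}{\varepsilon^k\,k!^2}.$$

A function is *of class* $\mathcal G$ on an open set if these norms are finite for every $\varepsilon>0$ and every compact subset. Equivalently, $\sup|\varphi^{(k)}|^{1/k}=o(k^2)$ on compact subsets. The definition in several variables is the same. A family is *uniformly* of class $\mathcal G$ if each norm is bounded on it.

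This is the Gevrey–Beurling class of order two, and we use its standard properties [15]. It is stable under products, differentiation, integration and composition, with uniform bounds for uniform families. Bounded families of holomorphic functions are uniformly of class $\mathcal G$. It contains $e^{-1/t^2}\mathbf 1_{t>0}$, and it contains cutoff functions with $|\chi^{(k)}|\le C^{k+1}k!^{3/2}$. All our cutoffs are of this kind.

**Theorem 2.** *Let $0<a<1$, and let $F$ be of class $\mathcal G$ near $[a,1]$, with $F>0$ and $F'>0$. There are $A>0$ and a symmetric unit mixture, with all moments finite, for which*

$$\alpha(R)=\frac{A\,R^2}{(1-R^2)\,F(R^2)}\qquad\text{whenever } a\le R^2<1.$$

This prescribes the metastable and unstable branches as well as the stable ones. Both hypotheses are close to necessary. In the identity of Buhot and Gordon, Eq. (20) of Ref. [5], the left side is at most 1 and the right side equals $1-q(1-q)M'/M$, so that $M'\ge0$. We shall also see that $\sup|M^{(k)}|^{1/k}=O(k^2)$ on compact subsets of $(0,1)$, whereas Theorem 2 asks for $o(k^2)$.

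**Corollary 3.** *For every nonempty compact set $K\subset(0,1)$ there are a symmetric unit mixture and a value of $\alpha$ with $\mathcal Q(\alpha)=K$.*

Below, $c$ and $C$ are positive constants that may change from line to line.

## III. Smoothness of the learning curve and the gap condition

It is convenient to work with finite measures $\nu$ of arbitrary mass $|\nu|$. For any $q=e^\tau>0$, put $k_q(y)=\sqrt{q/2\pi}\,e^{-qy^2/2}$ and $p=k_q*\nu$, and define

$$H_\nu(\tau)=|\nu|-\frac1q\int\frac{p'^2}{p}\,dy,\qquad 
M_\nu(q)=\int\frac{\big[\int x\,k_q(y-x)\,d\nu\big]^2}{p(y)}\,dy=\int x^2d\nu-\frac{H_\nu}{q}.\tag{6}$$

If $\nu$ is the law of $X$, then $M_\nu$ is the function (4). Moreover $H_\nu$ is the least mean square error on $Z$ given $X+Z/\sqrt q$, which is $q$ times the error on $X$. Both functions are homogeneous of degree one in $\nu$. Translating $\nu$ leaves $H_\nu$ unchanged, and dilating it by $e^{\sigma/2}$ replaces $H_\nu(\tau)$ by $H_\nu(\tau+\sigma)$.

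For fixed $q$ and $y$, let $\pi_y$ denote the average over $k_q(y-x)\,d\nu(x)/p(y)$. Put $z=\sqrt q\,(y-x)$ and $z_0=\sqrt q\,\mathrm{dist}(y,\operatorname{supp}\nu)$, and define

$$w(y)=1+\ln\pi_y\big[e^{(z^2-z_0^2)/4}\big]=1+\ln\frac{\int e^{-(z^2-z_0^2)/4}d\nu}{\int e^{-(z^2-z_0^2)/2}d\nu}\ \ge1.\tag{7}$$

If a point of the support nearest to $y$ is an atom of mass $m$, then $w(y)\le1+\ln(|\nu|/m)$.

**Lemma 1.** *(a) If $w(y)\le W$ for all $y$, at every $\tau$ of a compact interval, then $\|H_\nu\|_\varepsilon\le C|\nu|e^{CW/\varepsilon}$ on that interval.*

*(b) For every probability measure, $|H_\nu^{(k)}(\tau)|\le C^{k+1}k!^2$ for all $k$ and $\tau$.*

*Proof.* Let $\tilde q=q(1+\zeta)$, with $\zeta$ complex and $|\zeta|\le1/(8w(y))$. By Jensen's inequality,

$$\pi_y\big|e^{-\zeta(z^2-z_0^2)/2}-1\big|\le e^{2|\zeta|w(y)}-1<\tfrac13 .$$

It follows that

$$\int|k_{\tilde q}(y-x)|\,d\nu\le2\,\Big|\int k_{\tilde q}(y-x)\,d\nu\Big|.\tag{8}$$

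The integrand $p'^2/(qp)$ is thus holomorphic in $\tau$ on a disc of radius $c/w(y)$. By (8) and the Cauchy–Schwarz inequality, it is bounded there by $Cp(y)\pi_y[z^2e^{z^2/16}]$. Cauchy's estimate bounds its $k$th derivative by

$$C\,k!\,(Cw(y))^k\,p(y)\,\pi_y[z^2e^{z^2/16}].$$

By homogeneity we may take $|\nu|=1$. Under the joint law of $x$ and $y$, the variable $z$ is then a standard gaussian. In case (a), integration over $y$ gives $Ck!(CW)^k$, which implies the claim.

In general $\int pe^w\,dy\le e\,\mathbb Ee^{Z^2/4}$, so that $\int p\,w^{2k}dy\le C(2k)!$. The Cauchy–Schwarz inequality then gives (b). These integrated bounds are uniform in $\tau$, so Fubini's theorem justifies differentiation under the integral. ∎

The next estimate says that distant groups of clusters contribute additively.

**Lemma 2.** *If $\nu$ is a finite sum of measures $\nu_i$ whose supports are at mutual distances at least $D$, then*

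$$0\le H_\nu-\sum_iH_{\nu_i}\le C|\nu|e^{-qD^2/10}.$$

*Proof.* Revealing $i$ can only reduce the error, which gives the lower bound. For the upper bound, estimate $Z$ with the optimal rule for the $\nu_i$ whose support is nearest to $y$, truncated to $[-r,r]$ with $r=\sqrt qD/2$. If $|Z|<r$, the index is correct and truncation does not increase the error. Otherwise the squared error is at most $4Z^2$. ∎

*Proof of Theorem 1(a).* Since (5) is invariant under rescaling, take $A=1$. Let $q_n^-<q_n^+$ be the extreme elements of $\mathcal Q(\alpha_n)$. For $n\ge2$ they are at least $q_1^+>0$. They stay away from 1 because $M$ and the $\alpha_n$ are bounded. On a compact subinterval of $(0,1)$ containing them, Eq. (2) and Lemma 1(b), applied to $P^*$, give

$$|f^{(k+1)}(q)|\le C_1^{k+1}k!^2\qquad(k\ge0)$$

for some $C_1\ge1$. In this proof $f$ is regarded as a function of $q$.

Stationarity gives $f(q_n^\pm)=1/\alpha_n$, so $f'$ has a zero $z_n$ in $(q_n^-,q_n^+)$. By the mean value theorem, there is a point $u_n\in(q_n^+,q_{n+1}^-)$ with

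$$|f'(u_n)|\ge\gamma_n:=1/\alpha_n-1/\alpha_{n+1}.$$

The points $z_n$ and $u_n$ alternate. Define

$$k_n=1+\lceil\ln(C_1/\gamma_n)\rceil,\qquad \rho_n=1/(eC_1k_n).$$

If $k_n$ of the zeros lay within $\rho_n$ of $u_n$, the remainder formula for polynomial interpolation would give

$$|f'(u_n)|\le C_1^{k_n+1}k_n!\,\rho_n^{k_n}\le C_1e^{-k_n}<\gamma_n,$$

a contradiction. Hence at most $k_n$ of the points $u_m$ lie within $\rho_n$ of $u_n$.

Now take any finite set of indices. Select an index $n$ with the smallest $k_n$, remove every $m$ with $|u_m-u_n|\le\rho_n$, and repeat. The indices removed in one step contribute at most $1/k_n=eC_1\rho_n$ to $\sum k_m^{-2}$. The intervals of radius $\rho_n/2$ around the selected points are disjoint and lie in an interval of length 2. Therefore $\sum_nk_n^{-2}\le2eC_1$. Since $\gamma_n$ is comparable to $\Delta_n$, this proves (5). ∎

## IV. A case study: three-cluster distributions

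To correct a learning curve at all scales, we need distributions whose function $H$ contains a given high frequency with an amplitude that is not too small. Two equal clusters with a light one between them have this property. For $W\ge1$, define

$$\nu^W=\tfrac12(\delta_{-1}+\delta_1)+e^{-W}\delta_0,\qquad G_W=H_{\nu^W},\qquad \hat G_W(\omega)=\int G_W(\tau)e^{i\omega\tau}d\tau .$$

Equation (6) and Lemma 2 give

$$0<G_W(\tau)\le C\min\{e^\tau,\ \exp(-e^\tau/10)\}.\tag{9}$$

**Lemma 3.** *For all $W\ge1$ and real $\omega$, $|\hat G_W(\omega)|\le Ce^{-c|\omega|/W}$. If $\omega$ is large enough and $W=\sqrt\omega/2$, then $|\hat G_W(\omega)|\ge e^{-7\sqrt\omega}$.*

*Proof.* By conjugation we may take $\omega\ge0$. With $m(q)=G_W/q$ we have $\hat G_W(\omega)=\int_0^\infty m(q)q^{i\omega}dq$. We continue $m$ to complex $q$ and rotate this contour.

Put $\kappa=e^{q/2-W}$. From (6),

$$m=e^{-W}+e^{-q/2}(1-\kappa^2)\,\mathbb E\frac1{\kappa+\cosh(\sqrt qZ)}.$$

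For $\kappa=\cos\theta$, the classical Fourier integral

$$\frac{\sin\theta}{\cos\theta+\cosh z}=\int\frac{\sinh k\theta}{\sinh k\pi}\,e^{ikz}dk$$

turns this into

$$m=e^{-W}+e^{-q/2}\sin\theta\int e^{-qk^2/2}\,\frac{\sinh k\theta}{\sinh k\pi}\,dk.\tag{10}$$

For $\operatorname{Re}q>0$ the right side is entire and even in $\theta$. It is therefore holomorphic in $\kappa$ off $(-\infty,-1]$, and it represents $m$ in the half-strip $|\operatorname{Im}q|<2\pi$. We continue it further on each side of the line $\operatorname{Re}q=2W$.

For $0<\operatorname{Re}q<2W$ we have $|\kappa|<1$, and we take the principal value of $\theta=\arccos\kappa$. Then $0<\operatorname{Re}\theta<\pi$ and $|\operatorname{Im}\theta|<1$. The ratio of hyperbolic sines is bounded by 2, so

$$|m|\le e^{-W}+Ce^{-\operatorname{Re}q/2}(\operatorname{Re}q)^{-1/2}.\tag{11}$$

For $\operatorname{Re}q>2W$ we take $\theta=i\xi$, where

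$$\xi=q/2-W+\ln\big(1+\sqrt{1-\kappa^{-2}}\big).$$

Here $0\le\operatorname{Re}\xi\le\operatorname{Re}q/2$ and $|\operatorname{Im}(\xi-q/2)|<\pi/2$. Write the integral in (10) as a principal value with $e^{ik\xi}$ in the numerator, and move the contour to $\operatorname{Im}k=1/2$. The half residue at zero combines with $e^{-W}=e^{-q/2}\cosh\xi$ to give

$$m=e^{-q/2-\xi}+e^{-3q/8-\xi/2}\sinh\xi\int\frac{e^{-qk^2/2+ik(\xi-q/2)}}{\cosh\pi k}\,dk,\qquad |m|\le Ce^{-\operatorname{Re}q/8}.\tag{12}$$

Thus $m$ is holomorphic in the first quadrant, except on a vertical cut starting at $q_0=2W+2\pi i$. By (11) and (12), the integral of $|m|$ along any ray from the origin of slope between 0 and $\pi+1$ is bounded uniformly in $W$. The arcs at zero and infinity do not contribute. Since $|q^{i\omega}|=e^{-\omega\arg q}$, rotation to the ray through $2W+2i$ proves the upper bound.

For the lower bound let $\omega=4W^2$, and rotate to the ray through $2W+2(\pi+1)i$. This ray contributes $O(e^{-4(\pi+1)W})$. We must add the integral of the jump of $m$ across the segment $q=q_0+2ir$, $0<r\le1$.

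Up to the irrelevant sign of $\theta$, its values on the two sides are $\pi-\eta$ and $\pi+\eta$. Here $\cos\eta=e^{ir}$, and $\eta\sim\sqrt{2r}\,e^{-i\pi/4}$ for small $r$. Using

$$\frac{\sinh k(\pi-\eta)}{\sinh k\pi}=\cosh k\eta-\coth k\pi\,\sinh k\eta,$$

we find that the jump equals

$$2e^{-q/2}\sin\eta\,\sqrt{2\pi/q}\;e^{\eta^2/2q}=c_0\,e^{-W}W^{-1/2}\sqrt r\,\varphi_W(r).$$

The complex constant $c_0$ is not zero. The functions $\varphi_W$ are uniformly bounded, and they tend to 1 when $r\to0$ and $W\to\infty$.

Substitute $r=u/(4W)$. The factor $(q/q_0)^{i\omega}$ tends to $e^{-u}$, and for large $W$ its modulus is at most $e^{-u/2}$ on the whole segment. By dominated convergence, the contribution of the cut has modulus asymptotic to a positive constant times

$$e^{-W}W^{-2}\,|q_0^{i\omega}|\int_0^\infty\sqrt u\,e^{-u}du\ \asymp\ W^{-2}e^{-(1+4\pi)W}.$$

This dominates the contribution of the ray. Since $1+4\pi<14$, the lower bound follows. ∎

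## V. Distributions with a prescribed learning curve

We now prove Theorem 2. Let $I=[\ln a,0]$, and let $J$ be a compact interval containing $I$ in its interior, such that the hypotheses on $F$ hold near $e^J$. All norms in this section refer to the variable $\tau\in J$. The construction depends on a large parameter $\Lambda$, and constants are independent of $\Lambda$.

A heavy central cluster surrounded by a light, broad distribution first gives $\Lambda^3F$ up to a small error. Distant groups of three clusters then remove this error. Adding such groups can only increase $H$ and the second moment, so the first step leaves a reserve of each.

### A. The first approximation

**Lemma 4.** *There is $U>0$ with the following property. For large $\Lambda$, there are a number $S_0\asymp\Lambda^3$ and a symmetric measure $\nu_0$ such that*

$$E_0:=q\,(M_{\nu_0}+S_0-\Lambda^3F)-\Lambda^{1/2}$$

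*satisfies $\sup_J|E_0|\le C$, and $\|E_0\|_\varepsilon\le C_\varepsilon\Lambda^3$ for every $\varepsilon$. The measure consists of an atom of mass $\sqrt{2\pi}e^{\Lambda^2/2}$ at zero, a density between $c$ and $C$ on $[-U\Lambda,U\Lambda]$, and unit atoms at $\pm U\Lambda$.*

*Proof.* Put $h=\Lambda^{-2}$, $u_q=q^{-1/2}$ and $U=6\max_Ju_q$. Let $g$ be even, positive and of class $\mathcal G$. The estimates below are uniform when $g$ ranges over a uniform family that is bounded below on $[-U,U]$.

Let $\mu$ have density $g(x/\Lambda)$ on $[-U\Lambda,U\Lambda]$ and unit atoms at both ends. Let $\nu_0$ be $\mu$ plus the central atom. Define

$$p_0=\sqrt q\,e^{(\Lambda^2-qy^2)/2},\qquad p_1=k_q*\mu,\qquad \bar x=y+\frac{p_1'}{qp_1}.$$

The function $\bar x$ is the posterior mean under $\mu$. By (6),

$$M_{\nu_0}=\int x^2d\mu-\frac{H_\mu}q-\int p_1\bar x^2\,\frac{p_0}{p_0+p_1}\,dy.\tag{13}$$

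*The term $H_\mu$.* For the measure $\mu$, the numerator in (7) is at most $C$. The denominator is at least $c$, thanks to the density when $y$ is in the support and to the end atoms otherwise. Thus $w\le C$. Lemma 1(a) gives $\|H_\mu\|_\varepsilon\le C_\varepsilon\Lambda$, and (8) holds in a fixed complex neighbourhood of $e^J$.

Let $r$ be the distance from $y$ to the nearer end of the support. Inside the support, $p_1\ge c$ and $|p_1'|\le C/\Lambda+Ce^{-cr^2}$. Outside it, $p_1'^2/p_1\le Ce^{-cr^2}$ by the Cauchy–Schwarz inequality. Hence

$$H_\mu=\Lambda\int_{-U}^Ug\,du+O(1).$$

*The outer part of the last integral.* Split that integral with a cutoff $\chi(y/\Lambda)$, where $\chi$ is even, equals 1 on $[-U/3,U/3]$ and is supported in $[-U/2,U/2]$. Let $|y|\ge U\Lambda/3$, and let $\tilde q$ be complex and close to $e^J$. Inequality (8) gives

$$|\bar x|\le2U\Lambda,\qquad |p_1|\ge c\exp\big[-\tfrac12\operatorname{Re}\tilde q\;\mathrm{dist}(y,\operatorname{supp}\mu)^2\big].$$

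Since $y^2-\mathrm{dist}^2\ge U^2\Lambda^2/9$, we get $|p_0/p_1|\le Ce^{-\Lambda^2}$. The outer part is therefore holomorphic and $O(\Lambda^3e^{-\Lambda^2})$ in a fixed neighbourhood of $e^J$.

*Smoothness of the inner part.* With $y=\Lambda u$, this part equals

$$\Lambda^3\int\frac{\chi(u)\,p_1\,\big(u+h\,\partial_up_1/(qp_1)\big)^2}{1+q^{-1/2}p_1\,e^{(qu^2-1)/2h}}\,du.\tag{14}$$

Choose a second cutoff $\chi_1$, equal to 1 on $[-2U/3,2U/3]$ and supported in $(-U,U)$. Near $[-U/2,U/2]\times e^J$ we have

$$p_1=\mathbb E\,(\chi_1g)\big(u+\sqrt{h/q}\,Z\big)+O(e^{-c\Lambda^2}).\tag{15}$$

The remainder comes from centres at distance of order $\Lambda$ from $y$. It is holomorphic in $(u,q)$, with the same bound, in a fixed complex neighbourhood. The function being averaged vanishes unless $|\sqrt hZ|\le C$, and for these values it is uniformly of class $\mathcal G$ in $(u,q)$. Hence $p_1$ is uniformly of class $\mathcal G$, and it is bounded below.

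Now substitute $u=v/\sqrt q$ in (14). The exponential becomes a number $\varkappa>0$ that no longer depends on $q$. The functions $\zeta\mapsto1/(1+\varkappa\zeta)$ are holomorphic and bounded by 1 on $\operatorname{Re}\zeta>0$, whatever $\varkappa$ is. The integrand is thus uniformly of class $\mathcal G$ in $q$, and $v$ ranges over a bounded set. So (14) has norm at most $C_\varepsilon\Lambda^3$.

*Expansion of the inner part.* By (15), the numerator in (14) is

$$\chi\cdot\Big[u^2g+\frac hq\big(\tfrac12u^2g''+2ug'\big)+O(h^2)\Big].$$

The remaining factor is a Fermi function, to which we apply Sommerfeld's expansion. For $u=u_q+hv\ge0$ it equals $1/(1+e^\psi)$, where

$$\psi=\sqrt q\,v+\psi_0+O(h(1+v^2)),\qquad \psi_0=\ln(u_qg(u_q)).$$

Moreover $\psi\operatorname{sgn}v\ge c|v|-C$. Replacing $\psi$ by $\sqrt qv+\psi_0$ therefore changes the factor by $O(h(1+v^2)e^{-c|v|})$. We also have

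$$\int\big[(1+e^{\sqrt qv+\psi_0})^{-1}-\mathbf 1_{v<0}\big]dv=-u_q\psi_0 .$$

Collecting the terms of (13), we obtain

$$M_{\nu_0}=\Lambda^3\int_{u_q<|u|<U}u^2g\,du+2U^2\Lambda^2+\Lambda\,\mathcal E_g(q)+O(1),\tag{16}$$

where

$$\mathcal E_g=2u_q^3g(u_q)\ln(u_qg(u_q))-\frac1q\int_{-U}^Ug\,du-\frac1q\int_{-u_q}^{u_q}\big(\tfrac12u^2g''+2ug'\big)du .$$

*Choice of $g$.* The derivative with respect to $q$ of the integral in (16) is $q^{-5/2}g(u_q)$. Choose an even positive $g_0$ of class $\mathcal G$ with $g_0(u_q)=q^{5/2}F'(q)$ on $e^J$. Then

$$F(q)-\int_{u_q<|u|<U}u^2g_0\,du$$

is a constant $c_1$ on $e^J$. We make $c_1>0$ by giving $g_0$ a small enough integral beyond $\max_Ju_q$.

Next choose even functions $g_1,g_2$ of class $\mathcal G$ such that, on $e^J$,

$$g_1(u_q)=-q^{5/2}\mathcal E_{g_0}'(q),\qquad g_2(u_q)=-q^{1/2}.$$

Take $g=g_0+\Lambda^{-2}g_1+\Lambda^{-5/2}g_2$. Then $\mathcal E_g=\mathcal E_{g_0}+O(\Lambda^{-2})$, and (16) becomes

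$$M_{\nu_0}=\Lambda^3F-S_0+\Lambda^{1/2}/q+O(1),$$

with a constant $S_0=c_1\Lambda^3+O(\Lambda^2)$. ∎

### B. Synthesis of a trigonometric polynomial

Choose $0<\omega\le1$ such that $2\pi/\omega>|J|$ and $\hat G_1(j\omega)\ne0$ for all integers $j$. This is possible because, by (9), $\hat G_1$ is analytic and is positive at zero. Put $W_j=\sqrt{j\omega}/2$ for large $j$, and $W_j=1$ for the remaining $j\ge0$. Lemma 3 gives

$$|\hat G_{W_j}(\pm j\omega)|\ge ce^{-7\sqrt j},\qquad W_j\le1+\sqrt j.\tag{17}$$

Fix a cutoff equal to 1 on $I$ and supported in $J$. For a function $\varphi$ on $J$, let $\varphi_j$ be the Fourier coefficients of its product with this cutoff, for the period $2\pi/\omega$. Then $\varphi=\sum_j\varphi_je^{ij\omega\tau}$ on $I$.

From now on $\varepsilon=\omega/6400$. Integrating by parts $k$ times and optimizing over $k$ gives $|\varphi_j|\le C\|\varphi\|_\varepsilon e^{-80\sqrt{|j|}}$. Since also $|\varphi_j|\le\sup_J|\varphi|$, we have

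$$|\varphi|_*:=\sup_j|\varphi_j|e^{10\sqrt{|j|}}\le C\,\big(\sup\nolimits_J|\varphi|\big)^{7/8}\,\|\varphi\|_\varepsilon^{1/8}.\tag{18}$$

We call a positive multiple of a dilate of some $\nu^W$ a *triple*.

**Lemma 5.** *There are $\eta>0$ and $C$ with the following property. Let $n\ge0$, and let $\Theta=\sum_{|j|\le n^2}\theta_je^{ij\omega\tau}$ be real, with $|\theta_j|\le6\eta e^{-8\sqrt{|j|}}$. There is a family of triples whose functions $H$ satisfy*

$$\Big|\sum H-\tfrac34-\Theta\Big|_*\le\eta/8 .$$

*The number of triples, their masses and their diameters are at most $C(n+1)^C$. Every atom has mass at least $e^{-C(n+1)}$.*

*Proof.* For $1\le j\le n^2$ put

$$b_j=2\theta_j/\hat G_{W_j}(-j\omega),\qquad a_j=|b_j|+\eta/j^2 .$$

By (17), $\sum_{j\ge1}a_j\le C\eta$. Put $b_0=0$, and define $a_0$ by

$$\sum_{j\ge0}a_j\hat G_{W_j}(0)=\tfrac34+\theta_0 .$$

We fix $\eta$ so small that $c\le a_0\le C$. The weights $a_j+\operatorname{Re}(b_je^{-ij\omega\sigma})$ are then positive, and

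$$\sum_{j=0}^{n^2}\int G_{W_j}(\tau+\sigma)\big[a_j+\operatorname{Re}(b_je^{-ij\omega\sigma})\big]d\sigma=\tfrac34+\Theta(\tau).$$

Let $T=(n+T_0)^2$, with $T_0$ a large constant. Replace each integral by its Riemann sum over $\sigma\in T^{-2}\mathbb Z\cap[-T,2\ln T]$. Each term is the function $H$ of a triple, and these triples have the stated sizes.

By Poisson summation and Lemma 3, discretization causes an error at most $Ce^{-cT^2/(n+1)}$. By (9), truncation causes an error at most $Ce^{-T}$ on $J$. The total error is thus at most $Ce^{-T}$.

Each triple has $w\le C(n+1)$, and their total mass is at most $CT$. Also $\|\Theta\|_\varepsilon\le Ce^{Cn}$. By Lemma 1(a), the error has norm $\|\cdot\|_\varepsilon$ at most $CTe^{C(n+1)}$. The constants in these two error bounds do not depend on $T_0$. For large $T_0$, (18) proves the claim for every $n$. ∎

### C. Removal of the error

Define

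$$K_n=4^{-n}\Lambda^{1/2},\qquad S_n=2^{-n}S_0,\qquad D_n=(\Lambda^2+n)^{3/5}.$$

We construct symmetric measures $\nu_0\le\nu_1\le\cdots$ and functions $E_n$ with

$$|E_n|_*\le\eta K_n.\tag{19}$$

For $n=0$, Lemma 4 and (18) give $|E_0|_*\le C\Lambda^{3/8}$, which suffices when $\Lambda$ is large.

Suppose that $\nu_n$ and $E_0,\dots,E_n$ have been constructed. Let $\Theta_n$ be the sum of the modes $(E_m)_je^{ij\omega\tau}$ over the pairs $(m,j)$ with $\max(m,\lceil\sqrt{|j|}\,\rceil)=n$. If $\lceil\sqrt{|j|}\,\rceil<n$, only $m=n$ contributes to the $j$th coefficient. Otherwise we use $\sum_mK_m\le\frac434^nK_n$ and $n\le\sqrt{|j|}+1$. In both cases the coefficient has modulus at most $6\eta K_ne^{-8\sqrt{|j|}}$.

Apply Lemma 5 to $\Theta_n/K_n$, and multiply the triples by $K_n$. They then satisfy

$$\Big|\sum H-(K_n-K_{n+1})-\Theta_n\Big|_*\le\eta K_{n+1}/2.\tag{20}$$

Place a copy of each triple, with half its mass, to the right of the support of $\nu_n$, leaving successive spaces of length $D_n$. Place the mirror images on the left. After one more space of length $D_n$, add a single atom on each side. These two atoms have equal masses, chosen so that the second moment increases in total by exactly $S_n-S_{n+1}=S_n/2$. This defines $\nu_{n+1}$.

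We must check that the last two masses are positive. All positions used so far are at most $C\Lambda^{6/5}(n+1)^C$ in modulus. The second moment of the new triples is therefore at most

$$C\Lambda^{29/10}4^{-n}(n+1)^C.$$

For large $\Lambda$ this is below $S_n/4$ for every $n$. The two masses thus lie between $e^{-C(n+1)}$ and $S_n$.

It follows that $|\nu_{n+1}|\le Ce^{\Lambda^2/2}$, and that every atom of $\nu_{n+1}$ has mass at least $e^{-C(n+1)}$. If $|y|\le U\Lambda$, the denominator in (7) is at least $c$. For any other $y$, a nearest point of the support is an atom. Hence $w\le C(\Lambda^2+n)$ for both $\nu_n$ and $\nu_{n+1}$.

Single atoms have $H=0$. By Lemmas 2 and 1(a), the interaction term $Y_n=H_{\nu_{n+1}}-H_{\nu_n}-\sum H$ satisfies

$$\sup_J|Y_n|\le Ce^{\Lambda^2/2-c(\Lambda^2+n)^{6/5}},\qquad \|Y_n\|_\varepsilon\le e^{C(\Lambda^2+n)}.$$

For large $\Lambda$, (18) gives $|Y_n|_*\le\eta K_{n+1}/2$ for every $n$. Together with (20), this proves (19) for

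$$E_{n+1}:=K_n-K_{n+1}+\Theta_n-(H_{\nu_{n+1}}-H_{\nu_n}).$$

By (6) and induction,

$$q\,(M_{\nu_n}+S_n-\Lambda^3F)=K_n+\sum_{m\le n}E_m-\sum_{m<n}\Theta_m .$$

On $I$ each $E_m$ equals its Fourier series. The double series of all the modes converges absolutely by (19), and each mode occurs in exactly one $\Theta_n$. The right side therefore tends to zero on $I$.

The increasing limit $\nu$ of the $\nu_n$ has all moments finite, since the added masses decrease geometrically and their positions grow polynomially. The integrand defining $M_{\nu_n}$ is dominated by $\int x^2k_q(y-x)\,d\nu$, so $M_{\nu_n}\to M_\nu$. We conclude that $M_\nu=\Lambda^3F$ on $[a,1]$. Taking $X$ with law $\nu/|\nu|$ and $A=|\nu|/\Lambda^3$ proves Theorem 2. ∎

## VI. The sequences of transitions

It remains to design curves with the required maximizers. We use the form (3) of the free entropy, and primes on $f$ now denote derivatives with respect to $\ell$.

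**Lemma 6.** *Let $f$ be continuous on $[0,L)$ and of class $\mathcal G$ on $(0,L)$, with $f>0$ and $f'>-f$. Suppose that $f'<0$ on $[L_0,L)$ for some $0<L_0<L$, and let $0<\beta_0<f(0)$. One can redefine $f$ on $(L_0,\infty)$, so that it decreases strictly to zero there, and find $A>0$ and a symmetric unit mixture with all moments finite, such that for every $0<\beta\le\beta_0$*

$$\ell\big(\mathcal Q(A/\beta)\big)=\operatorname*{argmax}_{\ell\ge0}\int_0^\ell(f-\beta)\,d\ell'.$$

*Proof.* Put $F=sf$. Then

$$\frac{d\ln F}{dq}=\frac1{q(1-q)}+s\,\frac{f'}f>s\,(q^{-2}-1)>0.$$

For $\ell\in[L_0,L)$ this derivative is smaller than $d\ln s/dq=1/(q(1-q))$. The constant 1 satisfies both inequalities as well. Within $(L_0,L)$, use a cutoff to pass from $d\ln F/dq$ to the constant 1. This gives a function $F$ of class $\mathcal G$ for all $q>0$, with $F>0$ and $F'>0$, such that $F/s$ decreases strictly to zero after $L_0$.

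Apply Theorem 2 with a small $a$. The functions $\int_0^q(AM-\beta s)$ and $\int_0^q(F-\beta s)$ differ by a constant on $[a,1)$. On $[0,a]$, each exceeds its value at $a$ by at most $\beta_0\ell(a)$.

Let $m_0$ be the maximum of the second function for $\beta=\beta_0$. It is positive because $\beta_0<f(0)$. For every $\beta\le\beta_0$, the maximum of the second function exceeds its value at $a$ by at least $m_0-\int_0^aF$. For small $a$ this is larger than $\beta_0\ell(a)$. Both functions then have all their maximizers in $(a,1)$, where these coincide. ∎

*Proof of Corollary 3.* Let $\varphi$ vanish on $\ell(K)$. On each component $(u,v)$ of $\mathbb R\setminus\ell(K)$, put

$$\varphi(\ell)=\exp\big[-(\ell-u)^{-2}-(v-\ell)^{-2}\big],$$

omitting the term of an infinite endpoint. The pieces are uniformly of class $\mathcal G$ and flat at their endpoints, so $\varphi$ is of class $\mathcal G$.

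For small $\delta>0$, the function $f=1-\delta\varphi'$ satisfies the hypotheses of Lemma 6, with $\beta_0=1$ and with $L_0<L$ slightly beyond $\max\ell(K)$. For $\beta=1$ the maximizers are exactly the zeros of $\varphi$. ∎

*Proof of Theorem 1(b).* Put $\beta_n=1/\alpha_n$, $\beta_\infty=\lim\beta_n>0$ and $b_n=\beta_n-\beta_\infty$. We seek $f=\beta_\infty+\Psi'$ such that $\Psi(\ell)-b\ell$ has several maximizers exactly when $b$ is one of the $b_n$. The function $\Psi$ will be a row of narrow peaks, whose heights are adjusted by a fixed point argument.

*Positions of the peaks.* Condition (5) and the monotonicity of the gaps imply $n/\ln^2(1/\Delta_n)\to0$. Hence $\sum\sqrt{\Delta_n}<\infty$, and

$$b_n\le C\sum_{m\ge n}\Delta_m\le C\sqrt{\Delta_n}.$$

The series $\sum\ln^{-2}(1/b_n)$, taken over large $n$, therefore converges.

Divide the large indices into consecutive blocks. Block 1 starts at an index with $b_n\le e^{-2}$. Block $j+1$ starts at the first index after the start of block $j$ for which $b_n\le\exp(-2^{j+1})$. Block $j$ then has a finite size $N_j\ge1$, and its members satisfy $b_n\le\exp(-2^j)$. All but the first also satisfy $b_n>\exp(-2^{j+1})$, so that $\sum_jN_j4^{-j}<\infty$.

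We can thus choose lengths $h_j$ with

$$4^jh_j\to\infty,\qquad \sum_jN_jh_j<\infty.$$

Keep only the blocks $j\ge j_0$, with $j_0$ large, and let $n_0$ be the first index kept. Assign to the indices of block $j$ adjacent closed cells of length $h_j$, with centres $\ell_n$. Separate blocks $j$ and $j+1$ by a space of length $j^{-2}$. For large $j_0$ the total length is at most $1/2$. The cells accumulate at a point $\ell_\infty$. The origin of $\ell$ will be chosen at the end.

*Shape of the peaks.* Put $a_j=\exp(-2^j/8)$ and $r_j=a_j^2$. For heights $v_n\in[-b_n,0]$, define

$$\Psi_j(\ell)=-r_j-\sin^2(\pi t_n)\Big[a_j-\sum_{m\in\text{block }j}\frac{r_j+v_m}{\pi^2t_m^2}\Big],\qquad t_m=\frac{\ell-\ell_m}{h_j}.$$

Here $n$ is any index of block $j$, since $\sin^2\pi t_n$ does not depend on this choice. We have $0\le r_j+v_m\le r_j$ and $\sum_m\sin^2(\pi t_m)/(\pi t_m)^2\le1$. So $\Psi_j+a_j\sin^2\pi t_n$ takes values in $[-r_j,0]$ on the real line. It is entire of exponential type $2\pi/h_j$, and it has value $v_n$ and zero derivative at $\ell_n$. Bernstein's inequality bounds its second derivative in $t_n$ by $4\pi^2r_j$.

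For large $j_0$ this gives the following three properties.

1. On cell $n$ we have $\Psi_j\le v_n-3a_jt_n^2$, with equality at the centre, and $\Psi_j''<0$ for $|t_n|\le1/8$. Consequently, if $0\le b\le\exp(-2^{j-1})$, the function $\Psi_j-b\ell$ has a unique maximizer on the cell, and it lies in $|t_n|<1/8$.
2. Outside the cells of block $j$ we have $\Psi_j\le-r_j$, because $\sum_m(\pi t_m)^{-2}\le1/2$ there.
3. We have $|\Psi_j^{(k)}|\le2a_j(2\pi/h_j)^k$, and therefore $\|\Psi_j\|_\varepsilon\le2a_j\exp(C_\varepsilon h_j^{-1/2})$.

Let $\chi_j$ be a partition of unity on $(-\infty,\ell_\infty)$ that equals 1 on the cells of block $j$ and varies only in the adjacent spaces. By rescaling a fixed cutoff, we obtain $\|\chi_j\|_\varepsilon\le\exp(C_\varepsilon j^4)$. Set

$$\Psi(\ell)=\sum_{j\ge j_0}\chi_j\Psi_j-\int_0^{(\ell-\ell_\infty)_+}e^{-1/t^2}dt .$$

Since $h_j^{-1/2}=o(2^j)$, the series converges in every norm $\|\cdot\|_\varepsilon$. Thus $\Psi$ is of class $\mathcal G$. For large $j_0$, both $|\Psi'|$ and $|\Psi''|$ are below $\beta_\infty/4$ up to a point slightly beyond $\ell_\infty$. All these estimates are uniform in the heights.

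*Heights of the peaks.* Let $\Gamma_n(b)$ be the maximum of $\Psi-b\ell$ on cell $n$. For $b>0$, property 1 shows that $(v_n-\Gamma_n(b))/b$ lies in the left half of that cell. Therefore

$$e_n(v):=[v_{n+1}-\Gamma_{n+1}(b_n)]-[v_n-\Gamma_n(b_n)]$$

satisfies $0<e_n\le2b_n(\ell_{n+1}-\ell_n)$.

The map $v\mapsto(-\sum_{m\ge n}e_m(v))_n$ thus sends the compact convex set $\prod_{n\ge n_0}[-b_n,0]$ into itself. It is continuous, because each $e_m$ depends continuously on finitely many heights and the series converges uniformly. By Schauder's theorem it has a fixed point. At this point

$$v_n<0,\qquad \Gamma_n(b_n)=\Gamma_{n+1}(b_n)\qquad(n\ge n_0).\tag{21}$$

*The maximizers.* We first consider the part of the line that starts with cell $n_0$. On the space following block $j$, whose last index we call $n$, property 2 gives

$$\Psi\le-r_{j+1}<-b_n\le\Psi(\ell_n).$$

No point of this space is a maximizer when $b\ge0$. For $b>0$, the maximum over $\ell\ge\ell_\infty$ is $-b\ell_\infty=\lim_m\Gamma_m(b)$.

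The difference $\Gamma_{n+1}-\Gamma_n$ is nonincreasing in $b$, because cell $n+1$ lies to the right of cell $n$. It is strictly decreasing near $b_n$, where the maximizer in cell $n$ is interior. By (21) it has the sign of $b_n-b$.

Consequently, for $b_n<b<b_{n-1}$, the sequence $\Gamma_m(b)$ increases strictly up to $m=n$ and decreases strictly afterwards. By property 1 the maximizer is unique. At $b=b_n$ there are exactly two maximizers. For $b\le0$ the maximizer lies in $\ell\ge\ell_\infty$, because $\Psi<0$ before that point. It is unique, since $f$ decreases strictly there, also after the continuation of Lemma 6.

*The first transitions.* Choose $b\in(b_{n_0},b_{n_0-1})$, and let $\ell^*$ be its maximizer in cell $n_0$. Then $f(\ell^*)=\beta_\infty+b$ and $f'(\ell^*)<0$. To the left of $\ell^*$, replace $f$ by a continuation of class $\mathcal G$ with $f>f(\ell^*)$ and $|f'|<\beta_\infty$, over a length sufficient to rise above $\beta_1$.

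We take this continuation strictly decreasing, except on one short interval for each $n<n_0$. On that interval $f-\beta_n$ vanishes at the ends, is odd about the midpoint, is negative inside the first half, and is too small to reach any other level $\beta_m$. Place the origin of $\ell$ at the left end of the continuation.

For $\beta\le f(\ell^*)$, the maximum of $\int_0^\ell(f-\beta)$ over $[0,\ell^*]$ is attained only at $\ell^*$, so the maximizers found above are unchanged. For $f(\ell^*)<\beta<f(0)$, the maximizers lie in $(0,\ell^*)$ and satisfy $f=\beta$. Both ends of the $n$th short interval are maximizers for $\beta_n$. By the monotonicity of maximizers, no point between them is a maximizer for another $\beta$. Outside these intervals $f$ is injective, so there are no other transitions.

The resulting $f$ satisfies the hypotheses of Lemma 6, with $\beta_0=\beta_1$ and with $L_0<L$ slightly beyond $\ell_\infty$. That lemma provides the required mixture. ∎

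## VII. Conclusion

The jump found by Buhot and Gordon can be repeated infinitely often in a bounded range of $\alpha$, with a single hidden direction and with clusters as wide as the background noise. For admissible densities and increasing sequences with nonincreasing gaps, the convergence of $\sum\ln^{-2}(2+1/\Delta_n)$ is necessary and sufficient, up to the unit of $\alpha$. The exponent two is the Gevrey order of the learning curves, and it is attained by groups of three clusters whose central weight tends to zero. The same construction gives transitions at which an interval or a Cantor set of overlaps coexist.

Our construction does not prescribe the factor $A$, which is large, nor the curve at the smallest overlaps. Condition (5) remains necessary for gaps that are not monotone, but we have not characterized the sequences that occur in that case.
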